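\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathbb H}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Quaternion sample covariance matrices under transposition]{Smallest Eigenvalues of Large Dimensional Quaternion Sample Covariance Matrices under Transposition of the Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A quaternion matrix and its transpose need not have the same singular values. Let $X_n$ be an $(n+\nu)\times n$ quaternion matrix, with $\nu\ge0$ fixed, whose entries are independent copies of a variable of mean zero and variance one. We find the joint limit law of the rescaled smallest singular values of $X_n$ and $X_n^T$. It depends on the entry law only through the real dimension $d$ spanned by its support. For $d=1,2,3$ the two spectra agree and follow the hard-edge law with $\beta=1,2,4$ respectively. For $d=4$ they converge to two \emph{independent} copies of the $\beta=4$ law. If the entry law varies with $n$ and has bounded fourth moment, the same holds with $d$ the number of principal variances much larger than $1/n$, provided the others are $o(1/n)$.

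{\bf Keywords:} Quaternion matrices, Sample covariance matrix, Transpose, Hard edge.
\end{abstract}

\maketitle

\section{Introduction}

Transposition preserves the singular values of a real or complex matrix. Over the quaternions it does not even preserve the rank (see \cite{Z}). For example, the matrix
$$\begin{pmatrix}1&\mathbf i\\ \mathbf j&\mathbf k\end{pmatrix}$$
has orthogonal columns, while its transpose is singular. A $p\times n$ quaternion data matrix $X_n$ therefore has two sample covariance matrices,
$$S_n=\frac1nX_nX_n^*,\qquad \widetilde S_n=\frac1n(X_n^T)^*X_n^T=\frac1n\overline X_n\overline X_n^{\,*},$$
where the bar is entrywise conjugation. They differ only in the order in which the data and their conjugates are multiplied, up to a transpose, but their spectra are different in general.

Li, Bai and Hu \cite{LBH} proved the Mar\v cenko--Pastur law for $S_n$, and their theorem applies equally to $\widetilde S_n$. It prescribes the total variance of an entry and leaves the covariance of its four real components free. This is possible because the $2\times2$ diagonal blocks of the resolvent are scalar. Thus the limiting spectral distribution detects neither the transposition nor the shape of the entries. We ask whether the individual eigenvalues of $S_n$ and $\widetilde S_n$ are close, correlated or independent, and which property of the entries decides this. We answer the question for the smallest eigenvalues when $p-n$ is fixed. The deciding property is the covariance that \cite{LBH} leaves free.

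For one Gaussian matrix, the limit law of the smallest singular values is due to Edelman \cite{Ed}, Forrester \cite{F}, and Ram\'irez and Rider \cite{RR}. Tao and Vu \cite{TV} proved its universality for entries with a high enough moment that are either real, or complex with $\E x^2=0$. At the soft edge, Feldheim and Sodin \cite[Part V]{FS} discuss quaternion entries, and complex entries with unequal real and imaginary parts. For two dependent matrices, Cipolloni, Erd\H os and Schr\"oder \cite{CES} proved asymptotic independence of the small singular values of two shifts $X-z_1$, $X-z_2$ of a complex matrix. Kolupaiev \cite{K} proved it for the bulk eigenvalues of two almost fully correlated real symmetric or complex Hermitian matrices, and the scale $1/n$ below is the counterpart of the optimal decorrelation condition found there. These two works use local laws and Dyson Brownian motion. We use neither, and need only two or four moments. We know of no earlier result on the joint local statistics of a quaternion matrix and its transpose.

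We now fix notation. Identify $\HH$ with $\mathbb R^4$ through the basis $(\iota_1,\dots,\iota_4)=(1,\mathbf i,\mathbf j,\mathbf k)$. For quaternions, vectors and matrices put $\langle A,B\rangle=\Re\tr A^*B$. The associated norm is written $|\cdot|$ for quaternions and vectors, and $\|\cdot\|$ for matrices. Scalars act on vectors from the right. If $\E x=0$ and $\E|x|^2=1$, the \emph{principal variances}
$$\lambda_1(x)\ge\lambda_2(x)\ge\lambda_3(x)\ge\lambda_4(x)\ge\lambda_5(x):=0$$
are the eigenvalues of the real $4\times4$ covariance matrix of $x$. Their sum is $1$.

Fix integers $\nu\ge0$ and $m\ge1$, and let $p=n+\nu$. A $(t+\nu)\times t$ quaternion matrix $A$ has singular values $\sigma_1(A)\le\dots\le\sigma_t(A)$, each occurring twice in its complex representation. Put
$$\Lambda(A)=\big(t\sigma_1(A)^2,\dots,t\sigma_m(A)^2\big),\qquad \Lambda(A^T):=\Lambda(\overline A).$$
So $\Lambda(X_n)$ and $\Lambda(X_n^T)$ list the $m$ smallest eigenvalues of $n^2S_n$ and $n^2\widetilde S_n$, apart from $\nu$ trivial zeros. For $\beta=1,2,4$, let $\Lambda_\beta$ be the limit in law of $\Lambda(A)$ as $t\to\infty$, for $A$ a standard real, complex or quaternion Gaussian matrix (Lemma \ref{A:RR}). Let $\Lambda_4'$ be an independent copy of $\Lambda_4$.

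As in \cite{LBH}, the entries in our first theorem need not be identically distributed.

\begin{thm}\label{th:1}
For each $n$, let the entries $x_{jk}$ of $X_n$ be independent quaternion variables with $\E x_{jk}=0$ and $\E|x_{jk}|^2=1$. Fix $d\in\{1,2,3,4\}$ and put $\gamma=\gamma_n=\min_{j,k}\lambda_d(x_{jk})$. Suppose that the entries are real if $d=1$ and complex if $d=2$. Assume one of the following conditions.
\begin{itemize}
\item[(U)] The variables $|x_{jk}|^2$ are uniformly integrable over $j,k,n$, and $\liminf\gamma_n>0$.
\item[(M)] $\sup_{j,k,n}\E|x_{jk}|^4<\infty$ and $n\gamma_n\to\infty$.
\end{itemize}
Then $\Lambda(X_n)\Rightarrow\Lambda_\beta$, where $\beta=1,2,4,4$ for $d=1,2,3,4$. If $d=4$, then moreover
$$\big(\Lambda(X_n),\Lambda(X_n^T)\big)\Rightarrow(\Lambda_4,\Lambda_4').$$
\end{thm}

The second theorem gives the four cases for identically distributed entries. It also shows that the scale $1/n$ in (M) is sharp.

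\begin{thm}\label{th:2}
Let the entries of $X_n$ be independent copies of a quaternion variable $x^{(n)}$ with $\E x^{(n)}=0$ and $\E|x^{(n)}|^2=1$. Fix $d\in\{1,2,3,4\}$ and assume one of the following conditions.
\begin{itemize}
\item[(a)] The law of $x^{(n)}$ does not depend on $n$, and its support spans a real subspace of dimension $d$.
\item[(b)] $\sup_n\E|x^{(n)}|^4<\infty$, $n\lambda_d(x^{(n)})\to\infty$ and $n\lambda_{d+1}(x^{(n)})\to0$.
\end{itemize}
Then
$$\big(\Lambda(X_n),\Lambda(X_n^T)\big)\Rightarrow
\begin{cases}(\Lambda_1,\Lambda_1),&d=1,\\ (\Lambda_2,\Lambda_2),&d=2,\\ (\Lambda_4,\Lambda_4),&d=3,\\ (\Lambda_4,\Lambda_4'),&d=4.\end{cases}$$
\end{thm}

\begin{remark}
For square matrices and $d=4$, the Gaussian formula of \cite{F} gives, for $t,t'\ge0$,
$$\PP\big(\sqrt n\,\sigma_1(X_n)>t,\ \sqrt n\,\sigma_1(X_n^T)>t'\big)\to e^{-2t^2-2t'^2}\cosh(2t)\cosh(2t').$$
Entries uniform on $\{\pm1,\pm\mathbf i,\pm\mathbf j,\pm\mathbf k\}$ are an example. Entries uniform on $\{\pm\mathbf i,\pm\mathbf j,\pm\mathbf k\}$ give the same marginal limits, although the two singular values are then equal.
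\end{remark}

\begin{remark}
The Lindeberg condition of \cite{LBH} cannot replace uniform integrability in (U). Let each entry be nonzero with probability $(\log n)/(2n)$, and in that case uniform on the sphere of radius $\sqrt{2n/\log n}$. The Lindeberg condition holds and $\lambda_4=1/4$, but $X_n$ has a zero column with probability tending to one. We do not treat a nonzero mean, or the window in which $n\lambda_i$ has a finite positive limit. Matrices with $n-p\ge0$ fixed are covered by passing to $X_n^*$.
\end{remark}

Section 2 introduces a chain of projections, obtained by revealing the columns one at a time. Theorem \ref{th:1} is proved in Section 3. There the reduction to a matrix of fixed size follows the sampling method of Tao and Vu \cite{TV}. The main new step is Proposition \ref{pr:overlap}, on the overlap of two such chains. Section 4 proves Theorem \ref{th:2}, and Section 5 states the quoted results.

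\section{Preliminaries}

We work with a pair $X=(x_{jk})$, $Y=(y_{jk})$ of $p\times n$ matrices. The pairs $(x_{jk},y_{jk})$ are independent, all entries have mean zero and variance one, and
$$\tau(L):=\sup_x\E|x|^2\one(|x|>L)\to0\qquad(L\to\infty),$$
where $x$ ranges over the entries of $X$ and $Y$ for all $n$. Constants $C,c$ may depend on $\nu,m,\tau$, and on the fourth moment bound when one is assumed. Further dependence is shown by subscripts.

\subsection{The covariance map}
For a pair of entries $(x,y)$, define a real-linear map of $\HH$ by $Th=\E\,\bar xhy$. Its adjoint is $T^*h=\E\,xh\bar y$. The sixteen maps $h\mapsto\iota_ih\bar\iota_l$ form a basis of the real-linear maps of $\HH$. Hence $T^*$ determines all covariances between the components of $x$ and those of $y$.

Every rotation of $\mathbb R^4$ has the form $h\mapsto\omega h\omega'$ with $|\omega|=|\omega'|=1$. So, for suitable nonrandom $\omega,\omega'$,
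\begin{equation}\label{eq:normal}
x=\omega\Big(\sum_{i=1}^4\xi_i\iota_i\Big)\omega',\qquad \xi_i\in\mathbb R,\quad \E\xi_i\xi_l=\lambda_i(x)\one(i=l).
\end{equation}

For Theorem \ref{th:1} we use three choices of $Y$ and of a real subspace $F\subset\HH$:
\begin{itemize}
\item[] Case I ($d=2$): $Y=X$ and $F=\mathbb C\mathbf j$.
\item[] Case II ($d=3,4$): $Y=X$ and $F=\mathbb R\mathbf i+\mathbb R\mathbf j+\mathbb R\mathbf k$.
\item[] Case III ($d=4$): $Y=\overline X$ and $F=\HH$.
\end{itemize}

\begin{lemma}\label{le:T}
In each case, $T$ and $T^*$ preserve $F$, and their operator norms on $F$ are at most $1-2\lambda_d(x)$.
\end{lemma}

\begin{proof}
In Case I we have $Th=(\E\bar x^2)h$ and $T^*h=(\E x^2)h$ on $F$, and $|\E x^2|=\lambda_1-\lambda_2=1-2\lambda_2$.

In Case II, conjugation by a unit quaternion is an isometry of $F$, so we may take $\omega=\omega'=1$ in \eqref{eq:normal}. Then $T\iota_l=T^*\iota_l=(2\lambda_1+2\lambda_l-1)\iota_l$ for $l=2,3,4$. These eigenvalues have modulus at most $1-2\lambda_3$.

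In Case III, use $\bar xh\bar x=2\langle x,h\rangle\bar x-|x|^2\bar h$. It gives $\overline{Th}=(2\Cov(x)-I)h$, and $\max_i|2\lambda_i-1|=1-2\lambda_4$.
\end{proof}

\subsection{The chain of projections}
A \emph{list} is a sequence of independent pairs $(x^{[s]},y^{[s]})$, $s=p,p-1,\dots,1$, each distributed as a pair of corresponding columns of $(X,Y)$. Distinct columns of $(X,Y)$ can be placed at any prescribed positions in a list, and the other positions filled with independent copies. All estimates below are uniform over lists.

Given a list, set $P_p=I$ and
$$P_{s-1}=P_s-uu^*,\qquad u=P_sx^{[s]}/|P_sx^{[s]}|.$$
If $P_sx^{[s]}=0$, let $u$ be the first nonzero column of $P_s$, normalized. Thus $P_s$ is an orthogonal projection of rank exactly $s$. It annihilates $x^{[p]},\dots,x^{[s+1]}$, and it is real or complex when $X$ is. Define $P'_s$ and $u'$ from the $y^{[s]}$ in the same way.

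Let $\E_s$ and $\PP_s$ be conditional on the pairs with index larger than $s$. Within one step we write $P,P',x,y$ for $P_s,P'_s,x^{[s]},y^{[s]}$, and $T_j$ for the covariance map of $(x_j,y_j)$. With $e_j$ the $j$-th coordinate vector and $P_{jj}\ne0$,
\begin{equation}\label{eq:diag}
(P_{s-1})_{jj}=P_{jj}\big(1-|v^*u|^2\big),\qquad v=Pe_j/|Pe_j|.
\end{equation}

\subsection{Moment estimates}
Let $\xi=\sum\xi_j$ and $\zeta=\sum\zeta_j$, where the $(\xi_j,\zeta_j)$ are independent pairs of centered vectors in a real Euclidean space. Then
\begin{equation}\label{eq:var}
\Var\langle\xi,\zeta\rangle\le\sum_j\E|\xi_j|^2|\zeta_j|^2+2\tr\big(\Cov(\xi)\Cov(\zeta)\big),
\end{equation}
because the terms $\langle\xi_j,\zeta_j\rangle$ and $\langle\xi_i,\zeta_j\rangle+\langle\xi_j,\zeta_i\rangle$, $i<j$, are uncorrelated. In particular,
\begin{equation}\label{eq:four}
\E|\xi|^4\le3\big(\E|\xi|^2\big)^2+\sum_j\E|\xi_j|^4.
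\end{equation}

In the next two lemmas, $(x,y)$ is a pair of columns, all matrices are nonrandom, and $P$ is a projection of rank $s$. Note that $\Cov(x)\preceq I$ on $\mathbb R^{4p}$. Note also that $\E|Nx|^2=\|N\|^2$ for every matrix $N$ with $p$ columns, whatever the principal variances are. Put $\eta_s=s^{-1/4}+\tau(s^{1/8})$.

\begin{lemma}\label{le:mom}
{\rm(i)} For every event $\mathcal B$ and $L\ge1$,
$$\E|Nx|^2\one_{\mathcal B}\le C\big(L\,\PP(\mathcal B)^{1/2}+\tau(L)\big)\|N\|^2.$$
{\rm(ii)} If $M$ is $p\times p$ and $M=PM$, then $\E|x^*My-\E x^*My|\le C\eta_s\sqrt s\,\|M\|$.
\end{lemma}

\begin{proof}
(i) Write $x=x'+x''$, where $x'_j$ is $x_j\one(|x_j|\le L)$ minus its mean. Then $\E|Nx''|^2\le\tau(L)\|N\|^2$, and $\E|Nx'|^4\le CL^2\|N\|^4$ by \eqref{eq:four}. Apply the Cauchy--Schwarz inequality.

(ii) The terms $\bar x_iM_{ij}y_j$ with $i<j$ are orthogonal in $L^2$, as are those with $i>j$. So the off-diagonal part has $L^2$ norm at most $2\|M\|$. Split each $\bar x_jM_{jj}y_j$ according to whether $\max(|x_j|,|y_j|)\le L$, and center both parts. The sum of the bounded parts has $L^2$ norm at most $L\|M\|$. The sum of the others has $L^1$ norm at most $4\tau(L)\sum_j|M_{jj}|$. Finally,
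$$\sum_j|M_{jj}|\le\sum_j|Pe_j||Me_j|\le\sqrt s\,\|M\|.$$
Take $L=s^{1/8}$.
\end{proof}

\begin{lemma}\label{le:ratio}
Assume that the fourth moments are bounded. Let $V$ be any random variable with $0\le V\le1$, and put $\widehat V=V|Px|^2$. Then
\begin{gather*}
s^{-1}\E\widehat V-Cs^{-3/2}\big(\E\widehat V^2\big)^{1/2}\le\E V\le(1+Cs^{-1/4})s^{-1}\E\widehat V+Cs^{-20},\\
\E V^2\le4s^{-2}\E\widehat V^2+Cs^{-20},\qquad \PP\big(|Px|^2<s/2\big)\le Cs^{-20}.
\end{gather*}
\end{lemma}

\begin{proof}
By \eqref{eq:var}, $\Var|Px|^2\le Cs$. The lower bound now follows from $V\ge\widehat V(2s-|Px|^2)/s^2$. The other bounds are trivial for bounded $s$. For large $s$ they follow from
\begin{equation}\label{eq:lower}
\PP\big(|Px|^2<s-Cs^{3/4}\big)\le Ce^{-cs^{1/4}}.
\end{equation}

To prove \eqref{eq:lower}, let $L=s^{1/8}$ and $\mathcal I=\{j:|x_j|>L\}$. By Hoeffding's inequality, $\sum_{j\in\mathcal I}P_{jj}\le Cs^{3/4}$ outside an event of probability at most $e^{-2\sqrt s}$. Condition on such an $\mathcal I$ and on $(x_j)_{j\in\mathcal I}$. The remaining coordinates are independent, bounded by $L$, and of variance at least $1-CL^{-2}$. Hence the conditional mean of $|Px|^2$ is at least $s-Cs^{3/4}$. By Lemma \ref{A:Tal}, a conditional median of $|Px|$ is at least $\sqrt s-Cs^{1/4}$. The same lemma, with deviation $s^{1/4}$, gives \eqref{eq:lower}.
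\end{proof}

\section{Proof of Theorem \ref{th:1}}

The proof has three parts. We first compress $X$ to a matrix of fixed size with nearly the same $\Lambda$. We then show that the overlaps of the two chains vanish. These overlaps are the covariances of the compressed matrices, so the central limit theorem finishes the proof.

\subsection{Reduction to a matrix of fixed size}
This subsection uses only the standing assumptions of Section 2. It therefore applies to $Y$ as well as to $X$.

\subsubsection{Delocalization}
\begin{lemma}\label{le:deloc}
There is $\alpha\in(0,1/16]$ such that, for all fixed $r,K\ge1$,
$$\PP\Big(\max_j(P_r)_{jj}>p^{-2\alpha}\Big)\le C_{r,K}\,p^{-K}.$$
\end{lemma}

\begin{proof}
By Lemma \ref{le:mom}(i), there is $c_0\in(0,1)$ such that $\PP(|v^*x|^2\ge1/2)\ge2c_0$ for all unit vectors $v$. Also $\PP_s(|Px|^2>s/c_0)\le c_0$. So in \eqref{eq:diag} we have $|v^*u|^2\ge c_0/(2s)$ with conditional probability at least $c_0$. Put $\alpha=c_0^2/16$. For integers $s>\ell$ we obtain
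$$\E_s(P_{s-1})_{jj}^\ell\le(1-4\alpha\ell/s)(P_s)_{jj}^\ell.$$
Hence $\E(P_\ell)_{jj}^\ell\le C_\ell p^{-4\alpha\ell}$. Since $P_r\preceq P_\ell$ for $\ell\ge r$, the probability in question is at most $C_\ell p^{1-2\alpha\ell}$. Take $\ell$ large.
\end{proof}

\subsubsection{Distances}
Let $\mathbf x_1,\dots,\mathbf x_n$ be the columns of $X$. For $J\subset\{1,\dots,n\}$, let $X_J$ consist of the columns indexed by $J$. Let $\pi_J$ project onto the orthogonal complement of the other columns.

\begin{lemma}\label{le:dist}
If $k\in J$ and $|J|\ge r$, then $\PP(|\pi_J\mathbf x_k|\le\varepsilon)\le C_r(\varepsilon+p^{-\alpha})^{r/2}$ for all $\varepsilon\ge0$. Moreover, $X$ has rank $n$ with probability tending to one.
\end{lemma}

\begin{proof}
Choose a list that begins with the columns outside $J$ and has $x=x^{[r]}=\mathbf x_k$. Then $P_r\preceq\pi_J$. By Lemma \ref{le:deloc}, we may condition on a $P_r$ whose diagonal entries are at most $p^{-2\alpha}$.

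The range of $P_r$ has real dimension $4r$, and $\Cov(P_rx)\preceq I$ has trace $r$. Hence its eigenvectors with eigenvalue at least $1/8$ span a real space $\mathcal V$ of dimension at least $r/2$. Taylor's formula and uniform integrability give
$$\big|\E e^{i\langle h,x_j\rangle}\big|\le\exp\Big(-\tfrac12\E\langle h,x_j\rangle^2+\tfrac1{32}|h|^2\Big)\qquad(h\in\HH,\ |h|\le c).$$
Every $z\in\mathcal V$ has $|z_j|\le p^{-\alpha}|z|$. So $|\E e^{i\langle z,x\rangle}|\le e^{-|z|^2/32}$ for $z\in\mathcal V$ with $|z|\le cp^\alpha$. Lemma \ref{A:Ess}, applied to the projection of $x$ on $\mathcal V$, gives the bound $C_r\varepsilon^{r/2}$ for $p^{-\alpha}/c\le\varepsilon\le1$. This implies the first assertion.

For the second, put $\ell=\lceil4/\alpha\rceil$. Take $J=\{1,\dots,k\}$, $r=\min(k,\ell)$ and $\varepsilon=0$, and sum over $k$.
\end{proof}

\subsubsection{Sampling}
Fix $t\ge m$ and put $r=t+\nu$. Let $J$ be a uniformly random set of $t$ column indices, independent of $(X,Y)$. Given $J$, take a list beginning with the $p-r$ columns outside $J$. Write $P_r=UU^*$ and $P'_r=U'U'^*$, where the $p\times r$ matrices $U,U'$ come from the Gram--Schmidt process applied to the columns of $P_r,P'_r$. Set
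$$\Xi_t=U^*X_J,\qquad \Xi'_t=U'^*Y_J.$$
Powers of the vector $\Lambda$ are taken coordinatewise. The next lemma is a version of \cite[Lemma 3.1, Proposition 3.2 and Lemma 3.3]{TV} for our hypotheses.

\begin{lemma}\label{le:sample}
For every $\varepsilon>0$,
$$\lim_{t\to\infty}\limsup_{n\to\infty}\PP\big(|\Lambda(X)^{-1}-\Lambda(\Xi_t)^{-1}|>\varepsilon\big)=0.$$
\end{lemma}

\begin{proof}
We may restrict to the event that $X$ has rank $n$. On it, $P_r=\pi_J$. Let $R_1,\dots,R_n$ be the columns of $X(X^*X)^{-1}$. Their Gram matrix is $(X^*X)^{-1}$, whose $J\times J$ block is $(\Xi_t^*\Xi_t)^{-1}$ by the Schur complement formula. So $\Lambda(X)^{-1}$ and $\Lambda(\Xi_t)^{-1}$ list the $m$ largest eigenvalues of
$$H=\frac1n\sum_{k=1}^nR_kR_k^*\qquad\text{and}\qquad H_J=\frac1t\sum_{k\in J}R_kR_k^*.$$
Put $\mathcal R_L=n^{-1}\sum_k|R_k|^2\one(|R_k|>L)$. Bounding the variance of the sample mean of the terms with $|R_k|\le L$ gives
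$$\E\big(\|H-H_J\|\,\big|\,X\big)\le L^2t^{-1/2}+2\mathcal R_L.$$
By Weyl's inequality, it suffices to prove that for every $\varepsilon>0$,
\begin{equation}\label{eq:tail}
\lim_{L\to\infty}\limsup_{n\to\infty}\PP(\mathcal R_L>\varepsilon)=0.
\end{equation}

Let $\ell=\lceil4/\alpha\rceil$. For $k>\ell$, write $\pi_{\{1,\dots,\ell,k\}}\mathbf x_k=v_kd_k$ with $|v_k|=1$ and $d_k\ge0$. The pair $(v_k,d_k)$ is independent of $\mathbf x_1,\dots,\mathbf x_\ell$. The matrix $\sum_i\mathbf x_iR_i^*$ is an orthogonal projection. Multiplying it on the left by $v_k^*$ gives
$$d_k|R_k|\le1+\sum_{i\le\ell}|v_k^*\mathbf x_i||R_i|.$$
By Lemma \ref{le:dist}, $\min_{k>\ell}d_k\ge p^{-\alpha}$ with probability tending to one. On that event $|R_k|\le(1+\max_{i\le\ell}|R_i|)\varrho_k$ for all $k>\ell$, where
$$\varrho_k=d_k^{-1}\one(d_k\ge p^{-\alpha})\cdot\Big(1+\sum_{i\le\ell}|v_k^*\mathbf x_i|\Big).$$

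The first factor of $\varrho_k$ has bounded third moment, by Lemma \ref{le:dist}. Conditionally on $(v_k,d_k)$, the square of the second factor is uniformly integrable, uniformly in $v_k$, by Lemma \ref{le:mom}(i). Hence the $\varrho_k^2$ are uniformly integrable over $k$ and $n$. Also $\max_{i\le\ell}|R_i|$ is tight, by Lemma \ref{le:dist} and $|R_i|=|\pi_{\{i\}}\mathbf x_i|^{-1}$. Markov's inequality now gives \eqref{eq:tail}.
\end{proof}

\subsection{Decay of the overlaps}
\begin{prop}\label{pr:overlap}
Assume {\rm(U)} or {\rm(M)}, and consider one of Cases I--III. For fixed $r$,
$$\E\|P_rDP'_r\|^2\to0,$$
uniformly over lists and over nonrandom diagonal matrices $D$ with entries in the unit ball of $F$.
\end{prop}

It is enough to prove this along an arbitrary sequence of lists and matrices $D$. Put $q_s=\|P_sDP'_s\|^2/s\in[0,1]$.

\subsubsection{One step of the chain}
Let $M=PDP'$. Its diagonal entries lie in $F$. Indeed, $P=P'$ is complex in Case I, and $M^*=-M$ in Case II. Hence
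$$b(D):=\E_s\,x^*My=\sum_jT_jM_{jj}\in F.$$
For $f\in F$ put $K_f=\diag(T_j^*f)$. Then
\begin{equation}\label{eq:b}
\langle f,b(D)\rangle=\langle PK_fP',PDP'\rangle.
\end{equation}
Define
$$\theta_s=\max_{f\in F,\,|f|=1}\|PK_fP'\|^2/s.$$
By \eqref{eq:b} and Lemma \ref{le:T},
\begin{equation}\label{eq:theta}
|b(D)|^2\le s\theta_s\|M\|^2,\qquad \theta_s\le1-\gamma.
\end{equation}

\begin{lemma}\label{le:step}
There are numbers $\delta_s\to0$, independent of $n$, such that
\begin{equation}\label{eq:q}
\E_sq_{s-1}\le\Big(1-\frac{1-\theta_s-\delta_s}{s-1}\Big)q_s\qquad(2\le s\le p).
\end{equation}
Under {\rm(M)} we may take $\delta_s=Cs^{-1/32}$.
\end{lemma}

\begin{proof}
Let $M_+=P_{s-1}DP'_{s-1}=(I-uu^*)M(I-u'u'^*)$. Then
\begin{equation}\label{eq:drop}
0\le\|M\|^2-\|M_+\|^2=|M^*u|^2+|Mu'|^2-|u^*Mu'|^2.
\end{equation}
For the finitely many $s$ with $\eta_s>1/4$, this gives \eqref{eq:q} with $\delta_s=2$.

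Otherwise put $\eta=\eta_s^{1/2}$. Let $\mathcal E$ be the event that $|Px|^2$ and $|P'y|^2$ are within $\eta s$ of $s$, and that $|x^*My-b(D)|\le\eta\sqrt s\|M\|$. By Lemma \ref{le:mom}(ii), $\PP_s(\mathcal E^c)\le C\eta$. On $\mathcal E$, the right side of \eqref{eq:drop} is at least
$$\frac{|M^*x|^2+|My|^2}{(1+\eta)s}-\frac{(\sqrt{\theta_s}+\eta)^2\|M\|^2}{(1-\eta)^2s}.$$
Off $\mathcal E$ it is nonnegative. Lemma \ref{le:mom}(i) with $L=\eta_s^{-1/8}$ now yields
$$\|M\|^2-\E_s\|M_+\|^2\ge(2-\theta_s-\delta_s)\|M\|^2/s,\qquad\delta_s=C\big(\eta_s^{1/8}+\tau(\eta_s^{-1/8})\big).$$
This is \eqref{eq:q}. Under (M), $\tau(L)\le CL^{-2}$, which gives the last assertion.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:overlap} under {\rm(U)}]
Here $1-\theta_s\ge c>0$ for all large $n$. Iterating \eqref{eq:q} gives $\E q_r\le C_rp^{-c/2}$.
\end{proof}

\subsubsection{A small principal variance}
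Assume (M) for the rest of this subsection. The bound $\theta_s\le1-\gamma$ is now too weak, since $\gamma$ may barely exceed $1/n$. However, $\theta_s$ is itself an overlap of the two chains. We use this to prove the following.

\begin{lemma}\label{le:escape}
There is a constant $C_1$ such that, for each $\varepsilon\in(0,1)$ and each fixed $s\ge s_0(\varepsilon)$,
$$\limsup_{n\to\infty}\PP(1-\theta_s\le\varepsilon)\le C_1\varepsilon.$$
\end{lemma}

\begin{proof}
A \emph{frame} is a nonrandom family $O_1,\dots,O_p$ of orthogonal maps of $F$. Given a frame, put $D_h=\diag(O_jh)$ for $h\in F$, so that $D_h^*D_h=|h|^2I$. We identify quadratic forms on $F$ with real symmetric matrices, which have size at most $4$. Define
\begin{align*}
\Delta_s(h)&=s|h|^2-\|PD_hP'\|^2=\|PD_h(I-P')\|^2=\|(I-P)D_hP'\|^2,\\
\Gamma_s(h)&=s|h|^2-\|PK_hP'\|^2,\\
W(h)&=s|h|^2-|b(D_h)|^2/s.
\end{align*}
These forms lie between $0$ and $sI$. By \eqref{eq:theta}, $W\succeq\gamma sI$. The least eigenvalue of $\Gamma_s$ is $s(1-\theta_s)$.

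For a parameter $a\ge4$, consider the function
$$\varphi(N)=\tr(I+N/a)^{-1}\in(0,4].$$
It is decreasing and convex on positive semidefinite matrices. Let $\phi_s$ be the supremum of $\E\varphi(\Delta_s)$ over all frames. The constants below do not depend on $a$ or on the frame.

Each $T_j^*$ is a contraction of $F$, and hence an average of orthogonal maps. By Jensen's inequality, $\Gamma_s$ dominates an average, with nonrandom weights, of forms $\Delta_s$ belonging to frames. Therefore
\begin{equation}\label{eq:closure}
\E\varphi(\Gamma_s)\le\phi_s.
\end{equation}
We show that $\phi_s$ becomes small during the first $p/2$ steps, and then use \eqref{eq:closure} to show that it stays small.

\smallskip
\textbf{(1) Increments of $\Delta_s$.} By \eqref{eq:drop},
\begin{equation}\label{eq:inc}
\Delta_{s-1}-\Delta_s=G-A-A',
\end{equation}
where
$$G(h)=|h|^2-|u^*D_hu'|^2,\quad A(h)=|(I-P')D_h^*u|^2,\quad A'(h)=|(I-P)D_hu'|^2.$$
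These three forms lie between $0$ and $I$.

Fix a unit $h\in F$, which may depend on the earlier columns. In this step we evaluate all forms at $h$. We have $A|Px|^2=|Nx|^2$ with $N=(I-P')D_h^*P$ and $\|N\|^2=\Delta_s$. So Lemma \ref{le:ratio} and \eqref{eq:four} give
\begin{equation}\label{eq:A}
\begin{gathered}
(1-Cs^{-1/2})\frac{\Delta_s}s\le\E_sA\le(1+Cs^{-1/4})\frac{\Delta_s}s+Cs^{-20},\\
\E_sA^2\le C\Delta_s^2/s^2+Cs^{-20}.
\end{gathered}
\end{equation}
The same bounds hold for $A'$.

Put $\chi_s=\sum_j(P_{jj}^2+P_{jj}'^2)\le2s$ and $\kappa_s=(\chi_s/s)^{1/4}+s^{-1}\le3$. We claim that
\begin{equation}\label{eq:G}
\E_sG\ge(1-Cs^{-1/2})\frac Ws-\frac{C\kappa_s^2}s,\qquad \E_sG^2\le\frac{CW^2}{s^2}+\frac{C\kappa_s^2}s.
\end{equation}
Let $\xi=Px$ and $w=D_hP'y-\xi\,b(D_h)/s$. Then $\E_s\xi^*w=0$ and $\E_s|w|^2=W$. Since $(I-uu^*)\xi=0$,
$$G\,|P'y|^2=|(I-uu^*)D_hP'y|^2=|w|^2-|u^*w|^2.$$
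The contribution of $(x_j,y_j)$ to $w$ has norm at most $\sqrt{P'_{jj}}\,|y_j|+\sqrt{P_{jj}}\,|x_j|$. Apply \eqref{eq:four} to $w$. Apply \eqref{eq:var} to the four components $\langle\xi\iota_i,w\rangle$ of $\xi^*w$, using $\Cov(\xi\iota_i)\preceq I$. This gives
$$\E_s|w|^4\le3W^2+C\chi_s,\qquad\E_s|\xi^*w|^2\le C(W+\chi_s).$$
Splitting according to whether $|\xi|^2\ge s/2$, we get $\E_s|u^*w|^2\le C(W+\chi_s)/s+Cs^{-9}$. Lemma \ref{le:ratio}, applied to $V=G$ and $P'y$, now gives \eqref{eq:G}.

We also need a bound on $\kappa_s$. Apply Lemma \ref{le:ratio} to $V=|v^*u|^2$ in \eqref{eq:diag}. It gives
$$\E_s(P_{s-1})_{jj}^2\le(1-2/s+Cs^{-3/2})(P_s)_{jj}^2.$$
Hence $\E(P_s)_{jj}^2\le C(s/p)^2$, and likewise for $P_s'$. Thus $\E\kappa_s\le C(s/p)^{1/4}+s^{-1}$, and
\begin{equation}\label{eq:kappa}
\sum_{s=1}^p\E\kappa_s/s\le C.
\end{equation}

\smallskip
\textbf{(2) Increments of $\varphi(\Delta_s)$.} Put $Z=(I+\Delta_s/a)^{-1}$ and $\Upsilon=(G-A-A')/a$. Define
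$$g=\frac1{as}\tr(Z^2W)\le\frac4a,\qquad g_0=\frac2{as}\tr(Z^2\Delta_s)\le\frac2s.$$
Since $\Upsilon\succeq-I/2$, we have $(Z^{-1}+\Upsilon)^{-1}\preceq2Z$. The resolvent identity then gives
$$\varphi(\Delta_{s-1})\le\varphi(\Delta_s)-\tr(Z^2\Upsilon)+2\tr(Z\Upsilon Z\Upsilon Z).$$

Work in an eigenbasis of $\Delta_s$, in which $Z=\diag(z_i)$ with $z_i\le1$ and $z_i(\Delta_s)_{ii}\le a$. By \eqref{eq:A} and \eqref{eq:G},
$$-\E_s\tr(Z^2\Upsilon)\le-(1-Cs^{-1/2})g+g_0+Cs^{-5/4}+\frac{C\kappa_s}{as}.$$
As $G,A,A'$ are positive semidefinite,
$$\tr(Z\Upsilon Z\Upsilon Z)\le\frac3{a^2}\sum_{i,l}z_i^2z_l\big(G_{ii}G_{ll}+A_{ii}A_{ll}+A'_{ii}A'_{ll}\big).$$
By \eqref{eq:A}, the terms with $A$ and $A'$ have conditional mean at most $Cs^{-2}$. For the terms with $G$, note that $z_lW_{ll}/s\le(z_l^2W_{ll}/s)^{1/2}\le\sqrt{ag}$. By \eqref{eq:G}, their conditional mean is at most
$$C\Big(g+\frac{\kappa_s}{a\sqrt s}\Big)\Big(\sqrt{\frac ga}+\frac{\kappa_s}{a\sqrt s}\Big)\le C\Big(g\sqrt{\frac ga}+\frac{g\kappa_s}a+\frac{\kappa_s}{as}\Big),$$
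where we used $\sqrt{g/s}\le g+1/s$. Altogether,
\begin{equation}\label{eq:phi}
\begin{split}
\E_s\varphi(\Delta_{s-1})-\varphi(\Delta_s)\le{}&-g\Big[1-C\Big(\sqrt{\frac ga}+\frac{\kappa_s}a+\frac1{\sqrt s}\Big)\Big]+g_0\\
&+C\Big(s^{-5/4}+\frac{\kappa_s}{as}\Big).
\end{split}
\end{equation}
There is a constant $C_0\ge4$ such that the square bracket is at least $1/2$ whenever $a,s\ge C_0$. From now on $a\ge C_0$ is fixed and $s\ge C_0$.

\smallskip
\textbf{(3) The first $p/2$ steps.} Since $W\succeq\gamma sI$, we have $g\ge\gamma\varphi(\Delta_s)^2/(4a)$. For any frame and $s>p/2$, the numbers $f_s=\E\varphi(\Delta_s)\le4$ therefore satisfy
$$f_{s-1}\le f_s-\frac\gamma{8a}f_s^2+\frac Cp.$$
Fix $\varepsilon'>0$. As $p\gamma\to\infty$, for large $n$ the sequence drops by at least $10/p$ at each step at which $f_s\ge\varepsilon'$. It never rises by more than $C/p$. Hence $f_{\lfloor p/2\rfloor}\le\varepsilon'+C/p$, uniformly over frames, and so
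\begin{equation}\label{eq:half}
\phi_{\lfloor p/2\rfloor}\to0.
\end{equation}

\smallskip
\textbf{(4) The remaining steps.} We first prove the deterministic inequality
\begin{equation}\label{eq:compare}
s(g_0-g)\le\varphi(\Gamma_s)-\varphi(\Delta_s)+8a/s.
\end{equation}
Let $B:F\to F$ be the map $h\mapsto b(D_h)$, with polar decomposition $B=\Omega|B|$ and $\Omega$ orthogonal. By \eqref{eq:b},
$$2\langle f,Bh\rangle\le s|f|^2-\Gamma_s(f)+s|h|^2-\Delta_s(h).$$
Taking $f=\Omega h$ shows that $N=sI-|B|$ satisfies
$$\tfrac12\big(\Delta_s+\Omega^T\Gamma_s\Omega\big)\preceq N\preceq sI.$$
The function $\psi(z)=sz/(s+z)=s-s^2/(s+z)$ is operator monotone and operator concave on $[0,\infty)$. Also $2z-z^2/s\ge2\psi(z)$ on $[0,s]$. Hence
$$W=2N-N^2/s\succeq2\psi(N)\succeq\psi(\Delta_s)+\Omega^T\psi(\Gamma_s)\Omega,$$
and so
$$s(g_0-g)\le\frac1a\tr Z^2\big(\Delta_s-\psi(\Delta_s)\big)+\frac1a\tr Z^2\big(\Delta_s-\Omega^T\psi(\Gamma_s)\Omega\big).$$
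Since $z-\psi(z)=z\psi(z)/s\le z^2/s$, the first term is at most $4a/s$. The gradient of the convex function $\varphi$ at $\Delta_s$ is $-Z^2/a$, so the second term is at most $\varphi(\psi(\Gamma_s))-\varphi(\Delta_s)$. Finally, $\varphi(\psi(\Gamma_s))\le\varphi(\Gamma_s)+4a/s$, because
$$\frac a{a+\psi(z)}-\frac a{a+z}=\frac as\cdot\frac{z\psi(z)}{(a+z)(a+\psi(z))}\le\frac as.$$
This proves \eqref{eq:compare}.

If $g\ge12/s$, the first line on the right of \eqref{eq:phi} is at most $-4/s$, and hence at most $(\varphi(\Gamma_s)-\varphi(\Delta_s))/s$. If $g<12/s$, that line is at most $g_0-g+C(s^{-3/2}+\kappa_s/(as))$, and we use \eqref{eq:compare}. In both cases,
$$\E_s\varphi(\Delta_{s-1})\le\Big(1-\frac1s\Big)\varphi(\Delta_s)+\frac1s\varphi(\Gamma_s)+C\Big(s^{-5/4}+\frac a{s^2}+\frac{\kappa_s}{as}\Big).$$
Take expectations, use \eqref{eq:closure}, and take the supremum over frames:
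$$\phi_{s-1}\le\phi_s+C\Big(s^{-5/4}+\frac a{s^2}+\frac{\E\kappa_s}{as}\Big).$$
By \eqref{eq:kappa} and \eqref{eq:half}, it follows that for fixed $a,s\ge C_0$,
$$\limsup_{n\to\infty}\phi_s\le C\big(s^{-1/4}+a/s+1/a\big).$$

Now choose $a=\varepsilon s$. If $1-\theta_s\le\varepsilon$, then $\Gamma_s$ has an eigenvalue at most $a$, so $\varphi(\Gamma_s)\ge1/2$. Thus $\PP(1-\theta_s\le\varepsilon)\le2\phi_s$ by \eqref{eq:closure}. The lemma follows with $s_0(\varepsilon)=C_0\varepsilon^{-4}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:overlap} under {\rm(M)}]
Here $\sum_s\delta_s/s<\infty$. So \eqref{eq:q} gives a constant $C_2$ such that $\E q_r\le C_2\E q_s$ for $s\ge r$. Summing \eqref{eq:q} over $s$ also gives
\begin{equation}\label{eq:sum}
\sum_{s=2}^p\frac{\E(1-\theta_s)q_s}{s-1}\le C.
\end{equation}
The terms are nonnegative, and for $s\ge r$,
$$\E(1-\theta_s)q_s\ge\varepsilon\big(\E q_r/C_2-\PP(1-\theta_s\le\varepsilon)\big).$$
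Suppose that $\E q_r\ge2C_1C_2\varepsilon$ along a subsequence, for some $\varepsilon\in(0,1)$. By Lemma \ref{le:escape}, for each fixed large $s$ the $s$-th term of \eqref{eq:sum} has lower limit at least $C_1\varepsilon^2/(s-1)$ along that subsequence. This contradicts \eqref{eq:sum}, since the harmonic series diverges. Hence $\E q_r\to0$.
\end{proof}

\subsection{Completion of the proof}
Fix $t$, and condition on $J$ and on the columns outside $J$. The pairs $(U^*\mathbf x_k,U'^*\mathbf y_k)$, $k\in J$, are then independent. Each is a sum of independent centered vectors $(U^*e_jx_{jk},U'^*e_jy_{jk})$, and $|U^*e_j|^2=(P_r)_{jj}$. These diagonal entries sum to $r$, and their maximum tends to zero in probability by Lemma \ref{le:deloc}. The same holds for $U'$. By uniform integrability, Lindeberg's condition holds in probability.

By Section 2.1, the conditional covariances are determined by the matrices
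\begin{equation}\label{eq:cov}
\E\big[(U^*\mathbf x_k)\,h\,(U'^*\mathbf y_k)^*\big]=U^*\diag\big(T_{jk}^*h\big)_{j\le p}\,U',\qquad h\in\HH.
\end{equation}
For $h\in F$, the right side has norm $\|P_r\diag(T_{jk}^*h)P'_r\|$. This tends to zero in probability, by Lemma \ref{le:T} and Proposition \ref{pr:overlap}.

First take $Y=X$, and put $F=\{0\}$ if $d=1$. Then $F^\perp$ is $\HH$, $\mathbb C$ or $\mathbb R$ according as $\beta=1,2$ or $4$. An element $h\in F^\perp$ commutes with the entries of $X$ and $U$, so \eqref{eq:cov} equals $hI_r$. The limiting values, $hI_r$ on $F^\perp$ and $0$ on $F$, are those of a standard Gaussian vector in $\mathbb R^r$, $\mathbb C^r$ or $\HH^r$ respectively. By the Lindeberg--Feller theorem, $\Xi_t\Rightarrow\mathcal G_t$, a standard $(t+\nu)\times t$ Gaussian matrix of class $\beta$.

Now let $d=4$. The preceding paragraph applies to both $X$ and $\overline X$, since conjugation preserves the principal variances. Case III shows that all covariances between the compressions of $X$ and of $Y=\overline X$ tend to zero. Hence $(\Xi_t,\Xi'_t)\Rightarrow(\mathcal G_t,\mathcal G'_t)$, a pair of independent quaternion Gaussian matrices.

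Finally let $t\to\infty$. Lemmas \ref{le:sample}, \ref{A:RR} and \ref{A:Bil} give $\Lambda(X)^{-1}\Rightarrow\Lambda_\beta^{-1}$. For $d=4$ they give
$$\big(\Lambda(X)^{-1},\Lambda(\overline X)^{-1}\big)\Rightarrow\big(\Lambda_4^{-1},(\Lambda_4')^{-1}\big).$$
All limiting coordinates lie in $(0,\infty)$, so we may take reciprocals. This proves Theorem \ref{th:1}. \qed

\section{Proof of Theorem \ref{th:2}}

The case $d=4$ is contained in Theorem \ref{th:1}. For $d\le3$ we must show that components of variance $o(1/n)$ can be removed, even though they may depend on the other components.

\subsection{Removal of small components}
\begin{lemma}\label{le:stable}
Let $(X,Y)$ satisfy the standing assumptions of Section 2 and have bounded fourth moments. Suppose that $\E y_{jk}\bar x_{jk}=\rho$ for all $j,k$, where $\rho=\rho_n\in[0,1]$ and $n(1-\rho)\to0$. If $\Lambda(Y)\Rightarrow\Lambda_\beta$, then $\Lambda(X)-\Lambda(Y)\to0$ in probability.
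\end{lemma}

\begin{proof}
Put $\Delta_s=s-\|P_sP'_s\|^2$. Formulas \eqref{eq:inc} and \eqref{eq:A} hold with $D_h$ replaced by $I$, since their proofs did not use Cases I--III. As $\Re\tr PP'=\|PP'\|^2$,
\begin{equation}\label{eq:close}
\E_s|Px-P'y|^2=2s-2\rho(s-\Delta_s)\le2\Delta_s+2(1-\rho)s.
\end{equation}
Also $G|P'y|^2=|(I-uu^*)P'y|^2\le|P'y-Px|^2$. By Lemma \ref{le:ratio},
$$\E_sG\le(1+Cs^{-1/4})\frac{2\Delta_s}s+C(1-\rho)+Cs^{-20}.$$
The leading term cancels against the lower bounds for $\E_sA$ and $\E_sA'$ in \eqref{eq:A}. Thus
$$\E\Delta_{s-1}\le(1+Cs^{-5/4})\E\Delta_s+C(1-\rho)+Cs^{-20}.$$
Since $\Delta_p=0$, we get $\E\Delta_r\le C\big(p(1-\rho)+r^{-19}\big)$.

Take $r=t+\nu$, and apply \eqref{eq:close} with $s=r$ to each column in $J$. This gives
$$\limsup_{n\to\infty}\E\|P_rX_J-P'_rY_J\|^2\le Ct^{-18}.$$
The matrices $P_rX_J$ and $P'_rY_J$ have the same singular values as $\Xi_t$ and $\Xi'_t$. By Weyl's inequality,
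$$\limsup_{n\to\infty}\E\big|\Lambda(\Xi_t)^{1/2}-\Lambda(\Xi'_t)^{1/2}\big|^2\le Ct^{-17}.$$
Apply Lemma \ref{le:sample} to both $X$ and $Y$, and let $t\to\infty$. Since $\Lambda(Y)$ converges in law to a vector in $(0,\infty)^m$, the conclusion follows.
\end{proof}

\subsection{Completion of the proof}
Let $d\le3$. Multiplying all entries on the left and on the right by fixed unit quaternions changes the singular values of neither $X$ nor $X^T$. So we may assume that $\omega=\omega'=1$ in \eqref{eq:normal}. Put $\rho=(\lambda_1+\dots+\lambda_d)^{1/2}\ge1/2$. Form $Y$ by replacing each entry $x=\sum_i\xi_i\iota_i$ with
$$y=\rho^{-1}\sum_{i\le d}\xi_i\iota_i.$$
Then $Y$ is real if $d=1$ and complex if $d=2$, and $\lambda_d(y)\ge\lambda_d(x)$. It satisfies (U) in case (a) and (M) in case (b). Hence $\Lambda(Y)\Rightarrow\Lambda_\beta$ by Theorem \ref{th:1}. Since $y$ has no $\mathbf k$ component, $\bar y=\mathbf k^{-1}y\mathbf k$. Therefore $\Lambda(\overline Y)=\Lambda(Y)$.

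In case (a) we have $X=Y$ almost surely, and the proof is finished. In case (b) we have $\E y\bar x=\E\bar yx=\rho$ and $n(1-\rho)\le3n\lambda_{d+1}\to0$. Lemma \ref{le:stable} applies to both $(X,Y)$ and $(\overline X,\overline Y)$. So $\Lambda(X)-\Lambda(Y)$ and $\Lambda(X^T)-\Lambda(Y)$ both tend to zero in probability. This proves Theorem \ref{th:2}. \qed

\section{Appendix}

We state here the quoted results. Weyl's inequalities and the Schur complement formula apply to quaternion matrices through their complex representation.

\begin{lemma}[Theorem 1 in \cite{RR}]\label{A:RR}
Let $\beta\in\{1,2,4\}$. Let $\mathcal G_t$ be a $(t+\nu)\times t$ real, complex or quaternion matrix whose real components are independent $N(0,1/\beta)$ variables. As $t\to\infty$, $\Lambda(\mathcal G_t)$ converges in law to a random vector $\Lambda_\beta\in(0,\infty)^m$.
\end{lemma}

\begin{lemma}[Esseen's inequality; see Lemma 7.17 in \cite{TVbook}]\label{A:Ess}
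For a random vector $\xi\in\mathbb R^k$ and $\varepsilon>0$,
$$\PP(|\xi|\le\varepsilon)\le C_k\varepsilon^k\int_{|z|\le1/\varepsilon}\big|\E e^{i\langle z,\xi\rangle}\big|\,dz.$$
\end{lemma}

\begin{lemma}[Talagrand's inequality \cite{T}; see \cite{M} for vector coordinates]\label{A:Tal}
Let $x_1,\dots,x_p$ be independent random vectors in $\mathbb R^4$ with $|x_j|\le L$. Let $f$ be convex and $1$-Lipschitz on $\mathbb R^{4p}$, and let $\mu$ be a median of $f(x)$. Then $\PP(|f(x)-\mu|\ge t)\le4e^{-t^2/(16L^2)}$ for $t>0$.
\end{lemma}

\begin{lemma}[Theorem 3.2 in \cite{B}]\label{A:Bil}
Let $\xi_{n,t}$ and $\zeta_n$ be random vectors. Suppose that $\xi_{n,t}\Rightarrow\xi_t$ as $n\to\infty$, and that $\xi_t\Rightarrow\xi$ as $t\to\infty$. If $\lim_t\limsup_n\PP(|\zeta_n-\xi_{n,t}|>\varepsilon)=0$ for every $\varepsilon>0$, then $\zeta_n\Rightarrow\xi$.
\end{lemma}

\end{document}
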